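# Nearly quadratic sample size for sign consistency in high-dimensional regression with dependent multiplicative errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to recover the signs of an $s$-sparse regression vector when the $p$ covariates are multiplied by errors of known law that may be arbitrarily dependent within a row. The guarantees for CoCoLasso and for the calibrated zero-norm estimator of Tao, Pan and Bi ask for $n\gtrsim s^2\ln p$. We consider bounded, sub-Gaussian, well-conditioned covariates and nonzero coefficients of order one. The errors are bounded by one, and their means and covariances are at least a fixed $\delta\le1/12$. For large $s$, we prove that the worst-case minimax sample size lies between $s^{2-8\sqrt\delta}$ and $s^{2-3\sqrt\delta/4}\ln p$. Thus the exponent $2$ can be lowered for each $\delta$, but no smaller exponent serves all $\delta$. The lower bound holds for every estimator, even with a noiseless response and a known support. It comes from an explicit family of $\{0,\pm1\}$-valued errors, whose minimax sample size we determine up to logarithmic factors in $s$ and $p$. A second construction shows that, for small enough $\delta$, missing data alone can force any given exponent below $2$.

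## 1. Introduction

Covariates in genomic studies, sensor networks and merged databases are often corrupted in groups, since one faulty instrument or one absent data source affects many variables at once. A standard description of such data is
$$
y=X\beta^*+\varepsilon,\qquad Z=X\circ M. \tag{1.1}
$$
Here $\beta^*\in\mathbb R^p$ has at most $s$ nonzero entries, $X$ is the $n\times p$ matrix of true covariates, and only $(Z,y)$ is observed. The rows of $M$ are i.i.d. with known mean $\mu_M$ and covariance $\Sigma_M$. An entry $0$ of $M$ is a missing value, and an entry $-1$ is a reversed coding.

Loh and Wainwright (2012) corrected the least squares loss by the unbiased surrogates
$$
\widehat\Sigma=\Sigma_M^\dagger\circ\tfrac1nZ^\top Z,\qquad \widehat\xi=\tfrac1nZ^\top y\oslash\mu_M, \tag{1.2}
$$
where $\Sigma_M^\dagger$ is the entrywise inverse of $\Pi:=\Sigma_M+\mu_M\mu_M^\top$. Datta and Zou (2017) made $\widehat\Sigma$ positive semidefinite and obtained CoCoLasso. They proved its sign consistency under an irrepresentable condition and the scaling $s^2\ln p/n\to0$. Tao, Pan and Bi (2018) combined a cheaper calibration with a multi-stage relaxation of the zero-norm, and replaced the irrepresentable condition by a restricted eigenvalue condition (REC). Their Corollary 4 has a failure probability of the form $Cp^2\exp(-cns^{-2}\zeta^{-1})$, so it too needs $n\gtrsim s^2\ln p$. Their Lemma 7 also brings the spectrum of $\Sigma_M^\dagger$ into the tuning conditions.

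Both $s^2$ and $\Sigma_M^\dagger$ look like artifacts of the analysis, because regression with clean data needs only $n\asymp s\ln p$. We show that neither is an artifact when the errors may be strongly dependent. In the setting of Section 2, where $\delta$ is a fixed lower bound on the means and covariances of the errors, we prove the following.

- A multi-stage estimator recovers all signs from $O(K_s^2s\ln s\ln p)$ observations, where $K_s$ is a Schur multiplier norm of $\Sigma_M^\dagger$.
- For an explicit class of error laws, every estimator needs at least a constant times $K_s^2s/\ln^3s$ observations. For a one-parameter family in this class, we compute the resulting exponent of $s$ in closed form. It takes every value in $[1,2)$.
- When $\ln p=s^{o(1)}$, the worst-case exponent is $2-\Theta(\sqrt\delta)$ for $\delta\le1/12$. For missing data alone, it still tends to $2$ as $\delta\to0$.

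The closest lower bounds that we know are those of Belloni, Rosenbaum and Tsybakov (2017) for additive errors, Wang et al. (2019) for independent missingness, and Risebrow and Berrett (2026) for blockwise and unstructured missingness. At constant corruption levels, they lead to sample sizes of order $s\ln p$. For dependent missingness, Park, Wang and Lim (2021) bound the entrywise error of $\widehat\Sigma$, and Ke and Honorio (2022) give sufficient conditions for support recovery.

Our lower bounds borrow three ideas. Wang et al. (2019) hide a single coefficient by perturbing the covariance and the regression vector together. Polyanskiy and Wu (2019) study the duality between linear estimators and two-point bounds in deconvolution. Finally, a measure whose Fourier transform stays away from zero can have a very large convolution inverse. This is the quantitative Wiener–Pitt phenomenon; see Nikolski (1999) and Ohrysko (2026).

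Section 2 fixes the model and bounds $K_s$. Section 3 gives the estimator, and Section 4 gives the lower bounds. The proofs are collected in Appendix A.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\max}$ for the Frobenius, nuclear and entrywise maximum norms. The symbols $\circ$ and $\oslash$ are entrywise product and division, $\mathbf e_j$ is the $j$th coordinate vector, and $S^*$ is the support of $\beta^*$. Positive constants $c,C$ depend at most on the constant $\kappa$ below. We always take $2\le s\le p$.

## 2. The error model and the matrix $\Sigma_M^\dagger$

The rows of (1.1) are i.i.d. copies of $y=x^\top\beta^*+\varepsilon$ and $z=x\circ m$, where $x$, $m$ and $\varepsilon\sim N(0,\sigma^2)$ are independent. We fix $\sigma\in[0,1]$ and $\kappa\ge64$.

**Assumption 1.** The vector $x$ is centered with covariance $\Sigma_x$, and
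$$
\|x\|_\infty\le3,\qquad \Sigma_x\succeq\kappa^{-1}I,\qquad \mathbb E e^{v^\top x}\le e^{\kappa\|v\|^2/2}\quad\forall v\in\mathbb R^p .
$$
Moreover, $|S^*|\le s$ and $1\le|\beta_j^*|\le2$ for $j\in S^*$.

Let $\mathcal M(\delta)$ be the set of laws $P_M$ of $m$ such that
$$
|m_j|\le1,\qquad(\mu_M)_j\ge\delta,\qquad(\Sigma_M)_{ij}\ge\delta\qquad\forall i,j. \tag{2.1}
$$
We denote by $n^*(s,P_M)$ the least $n$ for which some estimator satisfies $\mathbb P\{{\rm sign}(\widehat\beta)={\rm sign}(\beta^*)\}\ge3/4$ whenever Assumption 1 holds. The estimator may use $s,\sigma,\kappa$ and the whole law $P_M$.

**Remark 1.** **(a)** Condition (2.1) quantifies the boundedness and positivity conditions in Appendix B.2 of Tao, Pan and Bi (2018). That paper also gives the rows of $M$ a sub-Gaussian parameter. We impose this only entrywise, which suffices for the concentration of $\widehat\Sigma$ in $\|\cdot\|_{\max}$. Remark 2(b) treats the stronger requirement that $m$ be a sub-Gaussian vector with a dimension-free parameter.

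**(b)** Our design is random. Under Assumption 1, it satisfies the REC with high probability once $n\ge Cs\ln p$ (Rudelson and Zhou, 2013). We do not impose the tuning conditions of Corollary 4 of Tao, Pan and Bi (2018), which further restrict $\beta^*$ and $\Sigma_M^\dagger$. Our results concern what any method can achieve without them.

The quantity that governs the problem is
$$
K_s:=\max\big\{\|\Sigma_M^\dagger\circ ab^\top\|_*:\ \|a\|=\|b\|=1,\ \|a\|_0\le s\big\}.
$$
For such $a,b$ and any matrix $F$, the rank of $F\circ ab^\top$ is at most $s$. Hence
$$
\|F\circ ab^\top\|_*\le\sqrt s\,\|F\circ ab^\top\|_F\le\sqrt s\,\|F\|_{\max}. \tag{2.2}
$$
In particular, $K_s\le\sqrt s/\delta$, which corresponds to the sample size $s^2$. This bound can always be improved by a power of $s$.

**Theorem 1.** *If $P_M\in\mathcal M(\delta)$ with $0<\delta\le1/12$, then $K_s\le3\delta^{-1}s^{1/(2+2\sqrt\delta)}$.*

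## 3. A multi-stage estimator and its sign consistency

Each stage below takes one proximal gradient step for a weighted $\ell_1$-regularized loss. Coordinates that are currently large receive weight zero.

**Algorithm 1.**

**Initialization:** Set $\beta^0=0$, $\lambda=1/(8\kappa^2)$ and $\bar k=\lceil2\kappa^2\ln(9\sqrt s)\rceil$. Form $\bar k$ disjoint batches of size $n_0=\lfloor n/\bar k\rfloor$. Let $(\widehat\Sigma^k,\widehat\xi^k)$ be the surrogates (1.2) of batch $k$.

**For** $k=0,\dots,\bar k-1$:

1. Set $S^k=\{j:|\beta_j^k|>1/2\}$. Let $\mathcal T_k$ soft-threshold the coordinates outside $S^k$ at level $\lambda$ and leave the others unchanged.
2. Set $\beta^{k+1}=\mathcal T_k\big(\beta^k+\kappa^{-1}(\widehat\xi^k-\widehat\Sigma^k\beta^k)\big)$.

**Output:** the vector $\widehat\beta$ obtained from $\beta^{\bar k}$ by zeroing its entries of magnitude at most $1/2$.

**Theorem 2.** *Suppose that Assumption 1 holds and $P_M\in\mathcal M(\delta)$. If*
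$$
n\ge C(K_s+\delta^{-1})^2\,s\ln s\ln p,
$$
*then ${\rm sign}(\widehat\beta)={\rm sign}(\beta^*)$ with probability at least $1-1/(4p)$.*

**Remark 2.** **(a)** The proof compares the iterates with an oracle and counts misclassified coordinates, as in Zhang (2013) and Theorem 4 of Tao, Pan and Bi (2018). Using a fresh batch at each stage is also standard; see Balakrishnan, Wainwright and Yu (2017).

**(b)** Suppose that $\|\Sigma_M\|\le\tau^2$, as holds for a sub-Gaussian vector with parameter $\tau^2$. Write $(\Sigma_M^\dagger)_{ij}=1/((\mu_M)_i(\mu_M)_j)-F_{ij}$. Since $|F_{ij}|\le(\Sigma_M)_{ij}/\delta^3$, the rows of $F$ have norm at most $\tau^2/\delta^3$. Also, $\|F\circ ab^\top\|_*\le\|{\rm Diag}(a)F\|_F\|b\|$. Hence $K_s\le\delta^{-2}+\tau^2\delta^{-3}$. For fixed $\tau$ and $\delta$, the factor $s^2$ therefore improves to $s\ln s$.

**(c)** Approximate recovery is easy under any dependence. Take $S^k=\emptyset$ and any fixed $\lambda\le\kappa^{-2}$. If the noise $e^k$ of Appendix A.2 satisfies $\|e^k\|_\infty\le\lambda$, then
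$$
\|\beta^{k+1}-\beta^*\|\le(1-\kappa^{-2})\|\beta^k-\beta^*\|+2\lambda\sqrt s .
$$
Controlling $\|e^k\|_\infty$ involves only $K_1\le1/\delta$. So, for fixed $\delta$, a bounded number of stages and $O(s\ln p)$ observations give an $\ell_2$-error of at most $3\kappa^2\lambda\sqrt s$.

## 4. Lower bounds on the sample size

Both of our constructions have the following form. For an integer $N$, put
$$
R=2\lceil150\ln N\rceil,\qquad s_N=(3N+1)R .
$$
For $p\ge s_N$, split the coordinates into three blocks $U,V,A$. Each of $U$ and $V$ consists of $N$ groups of size $R$, and $A$ contains the remaining coordinates. Given a random vector $\bar m\in\{0,\pm1\}^N$, let $m^0$ follow one of these patterns, each with probability $1/3$.

| Pattern | block $A$ | $j$th group of $U$ | $j$th group of $V$ |
|---|---|---|---|
| (i) | $1$ | $1$ | $0$ |
| (ii) | $1$ | $0$ | $1$ |
| (iii) | $0$ | $\bar m_j$ | $\bar m_j$ |

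We call $m=\vartheta m^0$ a *three-block error*, where $\vartheta\in\{0,\pm1\}$ is an independent random scalar. The only role of $\vartheta$ is to make the entries of $\Sigma_M$ positive.

### 4.1. The minimax sample size for Walsh errors

Let $N=2^L$, index the groups by $j\in\mathbb F_2^L$, and put $\chi_\omega(j)=(-1)^{\omega\cdot j}$. Let $\nu$ be a probability measure on $\mathbb F_2^L$ such that
$$
\widehat\nu:=\sum_\omega\nu(\omega)\chi_\omega\ge\eta>0 .
$$
The *Walsh error* associated with $(\nu,\eta)$ is the three-block error with $\bar m=\chi_\omega$ for $\omega\sim\nu$, and with $\vartheta=\pm1$ of mean $\eta/2$. Define $\rho$ and $W$ by
$$
1/\widehat\nu=\sum_\omega\rho(\omega)\chi_\omega,\qquad W=\sum_\omega|\rho(\omega)| .
$$
Thus $\rho$ is the convolution inverse of $\nu$.

**Theorem 3.** *Let $N$ exceed an absolute constant, and let $s_N\le s\le\min(5s_N,p)$. The law $P_M$ of the Walsh error belongs to $\mathcal M(\eta/6)$ and satisfies $3W\le K_s\le C(W+\eta^{-1})$. Moreover,*
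$$
\frac{c\,\eta^2W^2s}{\ln^3s}\ \le\ n^*(s,P_M)\ \le\ C\eta^{-2}W^2s\ln s\ln p .
$$

For fixed $\eta$, the surrogate (1.2) is therefore optimal up to logarithmic factors for every law in this class, although it uses only two moments of the error.

**Example 1.** Let $L$ be even and $0<\eta\le1/2$. With probability $\eta$, take $\omega=0$. Otherwise take $\omega=\mathbf e_k+\mathbf e_l$, with $k,l$ independent and uniform on $\{1,\dots,L\}$. Then
$$
\widehat\nu=\eta+(1-\eta)\bar\chi^2,\qquad\bar\chi(j):=\frac1L\sum_{k=1}^L(-1)^{j_k}.
$$

**Corollary 1.** *In Example 1, fix $\eta$ and let $L\to\infty$, with $s_N\le s\le\min(5s_N,p)$ and $\ln p=s^{o(1)}$. Then $n^*(s,P_M)=s^{\gamma(\eta)+o(1)}$, where*
$$
\gamma(\eta)=2+\log_2(1-\eta)-\frac2{\ln2}\sqrt{\frac\eta{1-\eta}}\Big(\frac\pi4-\arcsin\sqrt\eta\Big).
$$

The function $\gamma$ decreases continuously from $2$ to $1$ on $(0,1/2]$. For instance, $\gamma(0.25)\approx1.15$, $\gamma(0.1)\approx1.40$ and $\gamma(0.01)\approx1.79$.

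### 4.2. The worst-case exponent

Example 1 and Theorem 1 together determine, up to a constant factor, how far the exponent $2$ can be lowered.

**Theorem 4.** *Fix $0<\delta\le1/12$. For all sufficiently large $s$ and all $p\ge s$,*
$$
s^{2-8\sqrt\delta}\ \le\ \sup_{P_M\in\mathcal M(\delta)}n^*(s,P_M)\ \le\ s^{2-3\sqrt\delta/4}\ln p .
$$

### 4.3. Missing data case

Walsh errors reverse signs without revealing where they do so. A nearly quadratic bound persists when values are only erased.

**Theorem 5.** *For every $\gamma<2$ there is a $\delta>0$ with the following property. For all sufficiently large $s$ and all $p\ge s$, some $P_M\in\mathcal M(\delta)$ supported on $\{0,1\}^p$ has $n^*(s,P_M)\ge s^\gamma$. This remains true if $M$ is observed.*

**Remark 3.** **(a)** The lower bounds allow $\sigma=0$. The two models used in each proof have the same support $S^*$, and both satisfy $(\Sigma_x)_{(S^*)^cS^*}=0$. So neither knowledge of $S^*$ nor an irrepresentable condition on $\Sigma_x$ removes the obstruction.

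**(b)** The covariates in the lower bounds are not jointly Gaussian. We do not determine the best constant in front of $\sqrt\delta$, or the speed at which the exponent approaches $2$ for missing data alone.

## Supplementary Materials

## Appendix A

### A.1. The proof of Theorem 1

Since $\Pi\circ Y=\mathbb E[{\rm Diag}(m)Y{\rm Diag}(m)]$, we have $\|\Pi\circ Y\|_*\le\|Y\|_*$ for every $Y$. The entries of $\Pi$ lie in $[\delta,1]$. Let $T_d$ be the Chebyshev polynomial of degree $d$, and put
$$
r(x)=T_d\Big(\frac{1+\delta-2x}{1-\delta}\Big)\Big/T_d\Big(\frac{1+\delta}{1-\delta}\Big).
$$
The denominator is at least $\frac12\big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\big)^d$, so $|r|\le2e^{-2d\sqrt\delta}$ on $[\delta,1]$. Also, $r(0)=1$ and all roots of $r$ are positive. Hence the absolute values of its coefficients sum to
$$
r(-1)\le T_d\Big(\frac{3+\delta}{1-\delta}\Big)\le\Big(\frac{74}{11}\Big)^d\le e^{2d}.
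$$

Apply the identity $1/x=(1-r(x))/x+r(x)/x$ entrywise to $\Pi$. The first term is a polynomial, which we bound monomial by monomial. For the second term we use (2.2). This gives
$$
K_s\le e^{2d}+2\delta^{-1}\sqrt s\,e^{-2d\sqrt\delta}.
$$
With $d=\lceil\ln s/(4+4\sqrt\delta)\rceil$, the right side is at most $(e^2+2/\delta)s^{1/(2+2\sqrt\delta)}$. Since $e^2\le1/\delta$, the theorem follows. ∎

### A.2. The proof of Theorem 2

Put $q=\kappa^{-2}$ and $G=I-\kappa^{-1}\Sigma_x$. Assumption 1 gives $\Sigma_x\preceq\kappa I$, so $\|G\|\le1-q$. Let $P$ be the coordinate projection onto $S^*$. Starting from $o^0=0$, define
$$
e^k=\kappa^{-1}\big[\widehat\xi^k-\widehat\Sigma^k\beta^k-\Sigma_x(\beta^*-\beta^k)\big],\qquad f^k=Go^k+e^k,\qquad o^{k+1}=Pf^k .
$$
Write $D_k=\|\beta^k-\beta^*-o^k\|$, so that $D_0\le2\sqrt s$.

*Contraction.* Suppose that $\|f^l\|_\infty\le\lambda$ for all $l\le k$. The update can be written as
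$$
\beta^{k+1}=\mathcal T_k\big(\beta^*+f^k+G(\beta^k-\beta^*-o^k)\big).
$$
The vectors $\mathcal T_k(\beta^*+f^k)$ and $\beta^*+o^{k+1}$ agree outside $S^k\triangle S^*$. On that set, each of their coordinates differs by at most $\lambda$. Every $j\in S^k\triangle S^*$ satisfies $|\beta_j^k-\beta_j^*-o_j^k|\ge1/2-\lambda\ge1/4$, so $|S^k\triangle S^*|\le16D_k^2$. Since $\mathcal T_k$ is nonexpansive,
$$
D_{k+1}\le(1-q)D_k+4\lambda D_k=(1-q/2)D_k .
$$
In particular, $\|\beta^{k+1}\|\le5\sqrt s$. If the supposition holds for $k=\bar k-1$, then $D_{\bar k}<1/4$ and $\|\beta^{\bar k}-\beta^*\|_\infty<1/2$. In that case all signs are correct.

*Noise.* The deterministic vectors $a_{j,r}=(PG)^r\mathbf e_j$ are $s$-sparse and have norm at most $(1-q)^r$. They satisfy $f_j^k=\sum_{l\le k}\langle a_{j,k-l},e^l\rangle$. Let $\mathcal E_l$ be the event that
$$
|\langle a_{j,r},e^l\rangle|\le q\lambda\|a_{j,r}\|\qquad\text{for all }j\le p\text{ and }0\le r<\bar k .
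$$
Then $\mathcal E_0\cap\dots\cap\mathcal E_k$ implies the supposition above.

Condition on the batches before batch $l$, and assume that $\mathcal E_0,\dots,\mathcal E_{l-1}$ hold. Then $\beta^l$ is fixed and $\|\beta^l\|\le5\sqrt s$. For an $s$-sparse unit vector $a$, the quantity $\kappa\langle a,e^l\rangle$ is the centered average of $n_0$ independent copies of
$$
y\,a^\top(z\oslash\mu_M)-z^\top\big(\Sigma_M^\dagger\circ a(\beta^l)^\top\big)z .
$$
Conditioning on $m$ shows that $\|v^\top z\|_{\psi_2}\le C\|v\|$ for all $v$, and we also have $\|y\|_{\psi_2}\le C\sqrt s$. Expand the matrix by its singular value decomposition and use $\|YY'\|_{\psi_1}\le\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$. The displayed variable then has $\psi_1$-norm at most $B:=C\sqrt s(K_s+\delta^{-1})$.

By Bernstein's inequality (Vershynin, 2018, Section 2.8), such a centered average exceeds $h\le B$ in magnitude with probability at most $2\exp(-cn_0h^2/B^2)$. A union bound gives
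$$
\mathbb P\Big(\bigcup_l\mathcal E_l^c\Big)\le2p\bar k^2\exp\Big(-\frac{cn_0}{s(K_s+\delta^{-1})^2}\Big)\le\frac1{4p}. \qquad∎
$$

### A.3. The proof of Theorem 3

Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The metric $d_H$ dominates total variation and does not increase under Markov kernels. Its square is jointly convex and subadditive over products, and
$$
d_H^2(P,Q)\le\int\frac{(dP-dQ)^2}{dP+dQ}. \tag{A.1}
$$
Put $u=N^{-1/2}(1,\dots,1)^\top$ and $t=3/(2\sqrt N)$. Let $\mathcal G_\pm$ be the Gaussian law of $(g_U,g_V)\in\mathbb R^N\times\mathbb R^N$ with standard normal marginals and cross-covariance $\pm tuu^\top$.

The next lemma turns a hidden correlation between two blocks into a hidden sign of a coefficient.

**Lemma 1.** *Let $N$ exceed an absolute constant, let $s_N\le s\le p$, and let $P_M$ be the law of a three-block error built from $\bar m$. Let $P_\pm$ be centrally symmetric laws of $(g_U,g_V)$ under which $g_U$ and $g_V$ are each $N(0,I)$ and $\|\mathbb Eg_Ug_V^\top\|\le1/2$. Suppose that, for some $\Delta\ge N^{-2}$:*

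*(a) for each sign, the laws of $(g_U,u^\top g_V)$ under $P_\pm$ and $\mathcal G_\pm$ satisfy $d_H^2\le\Delta$, and so do those of $(u^\top g_U,g_V)$;*

*(b) the laws of $(\bar m\circ g_U,\bar m\circ g_V)$ under $P_+$ and $P_-$ satisfy $d_H^2\le\Delta$.*

*Then $n^*(s,P_M)>1/(25\Delta)$.*

**Proof.** *Step 1: the two models.* Put $\tau=\pm t$, $\tau'=\tau(1-t^2)$ and $\Lambda=\sqrt{NR}$. Draw independently $(g_U,g_V)\sim P_\pm$, two standard normal variables $e_0,e_1$, and a uniform $r\in\{\pm1\}^p$. Set
$$
a=u^\top g_U,\quad b=u^\top g_V,\quad g_1=a-\tau b+e_1,\quad g_2=b-\tau a+\tau'e_1+e_0 .
$$
Solving for $e_0$ gives
$$
e_0=(\tau+\tau')a-(1+\tau\tau')b-\tau'g_1+g_2. \tag{A.2}
$$

Choose disjoint groups $A_1,A_2\subseteq A$ of sizes $R$ and $NR$. Let the $2N+2$ columns of $J$ be the unit-norm indicators of the groups of $U$, the groups of $V$, $A_1$ and $A_2$, in this order. Let $w\in\mathbb R^p$ be supported on $U$, with entries $\pm3/2$ that sum to zero in each group. Thus $J^\top J=I$ and $J^\top w=0$. Define
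$$
x=J\big(g_U,\ g_V,\ g_1,\ g_2+w^\top r/\Lambda\big)+(I-JJ^\top)r,
$$
$$
\beta^*=\Lambda J\big((\tau+\tau')u,\ -(1+\tau\tau')u,\ -\tau',\ 1\big)-w .
$$
Since $w^\top x=w^\top r$, identity (A.2) yields $x^\top\beta^*=\Lambda e_0$.

The entries of $\beta^*$ are $\tau+\tau'-w_j$ on $U$, $-(1+\tau\tau')$ on $V$, $\mp\frac32(1-t^2)$ on $A_1$, and $1$ on $A_2$. For large $N$, all these $s_N$ entries have magnitudes in $[1,2]$. The two models have opposite signs on $A_1$.

*Step 2: Assumption 1.* Let $x^0=J(g_U,g_V,e_1,e_0)+(I-JJ^\top)r$. Its covariance is at least $I/2$. The Cauchy–Schwarz inequality, applied to the pair $(g_U,g_V)$, gives $\mathbb Ee^{v^\top x^0}\le e^{\|v\|^2}$. We have $x=(I+F)x^0$, where the linear map $F$ is defined by
$$
Fx^0=J\big(0,\ 0,\ a-\tau b,\ b-\tau a+\tau'e_1+w^\top x^0/\Lambda\big).
$$
It satisfies $\|F\|\le3$, $\|F^2\|\le1$ and $F^3=0$. Hence ${\rm Cov}(x)\succeq I/50$ and $\mathbb Ee^{v^\top x}\le e^{16\|v\|^2}$.

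The entries of $(I-JJ^\top)r$ are at most $2$ in magnitude. Therefore
$$
\mathbb P\{\|x\|_\infty>3\}\le\mathbb P\{\|J^\top x\|_\infty>\sqrt R\}\le(4N+4)e^{-R/64}\le N^{-3}.
$$
Take $\tilde x=x\,\mathbb I\{\|x\|_\infty\le3\}$ as the covariate vector, with response $\tilde x^\top\beta^*+\varepsilon$. By symmetry, $\tilde x$ is centered and
$$
\mathbb Ee^{v^\top\tilde x}=\mathbb E\cosh(v^\top\tilde x)\le\mathbb E\cosh(v^\top x)\le e^{16\|v\|^2}.
$$
By the Cauchy–Schwarz inequality, truncation changes the covariance by $O(N^{-3/2})$ in spectral norm. So Assumption 1 holds. Truncation changes the law of $n$ observations by at most $nN^{-3}$ in total variation, and it remains to compare the untruncated models.

*Step 3: the observations.* Under $\mathcal G_\pm$, direct calculation gives
$$
{\rm Cov}(g_U,g_1)={\rm Cov}(g_V,g_2)=(1-t^2)u,\qquad{\rm Cov}(g_U,g_2)={\rm Cov}(g_V,g_1)=0,
$$
$$
{\rm Cov}(g_1,g_2)=0,\qquad{\rm Var}(g_1)=2-t^2,\qquad{\rm Var}(g_2)=2-t^2+\tau'^2 .
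$$
The variable $e_0$ has covariance $1$ with $g_2$ and is uncorrelated with $g_U,g_V,g_1$. Thus the Gaussian vector $(g_U,g_1,g_2,e_0)$ has the same law for both signs. Under $P_+$ and $P_-$, its laws therefore satisfy $d_H^2\le4\Delta$, by (a) and the triangle inequality.

In pattern (i), the observation is obtained from this vector by a kernel that does not depend on the sign. The same argument applies to pattern (ii), with $g_V$ in place of $g_U$.

In pattern (iii), the response $y=\Lambda e_0+\varepsilon$ is independent of $z$ and has the same law in both models. The law of $(I-JJ^\top)r$ is invariant under a sign change of any group. Moreover, $|\bar m_j|$ is almost surely determined by $\bar m_j(g_U)_j$. Hence the law of $z$ is the image of the law in (b) under a kernel that does not depend on the sign.

By convexity, one observation has $d_H^2\le4\Delta$. For $n\le1/(25\Delta)$, the total variation distance between the two truncated samples is at most $2\sqrt{n\Delta}+2nN^{-3}<1/2$. No estimator can then succeed with probability $3/4$ in both models. ∎

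**The proof of Theorem 3.** Averaging $\widehat\nu$ gives $\nu(0)\ge\eta$. From $\widehat\nu(0)=1$ and Parseval's identity, we get $1\le W\le\sqrt N/\eta$.

*Moments and the upper bound.* The entries of $\Pi$ equal $2/3$ within $A$, and $1/3$ between $A$ and $U\cup V$. For groups $i$ and $j$, they equal $(1+\widehat\nu(i+j))/3$ within $U$ or within $V$, and $\widehat\nu(i+j)/3$ between $U$ and $V$. The means lie in $[\eta/6,\eta/3]$. So $(\Sigma_M)_{ij}\ge\eta/3-\eta^2/9\ge\eta/6$, and $P_M\in\mathcal M(\eta/6)$.

Entrywise multiplication by a block with entries $\sum_\omega c_\omega\chi_\omega(i)\chi_\omega(j)$ increases nuclear norms by a factor of at most $\sum_\omega|c_\omega|$. For $1/\widehat\nu$ this sum is $W$. For $1/(1+\widehat\nu)$, the Neumann series around the constant $1+\nu(0)$ bounds it by $1/(2\nu(0))$. Summing over the nine blocks gives $K_s\le C(W+\eta^{-1})$. Taking $a$ and $b$ to be the unit-norm indicators of $U$ and $V$ gives $K_s\ge3W$. The upper bound on $n^*$ now follows from Theorem 2.

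*The laws $P_\pm$.* We use the orthonormal coordinates
$$
a_\omega=N^{-1/2}\chi_\omega^\top g_U,\qquad b_\omega=N^{-1/2}\chi_\omega^\top g_V,
$$
so that $a_0=u^\top g_U$ and $b_0=u^\top g_V$. Let $h$ be the projection of $\mathbb R$ onto $[-\sqrt R,\sqrt R]$, and put $\psi(a,b)=h(a)h(b)$. For $\zeta=\pm1$ and $\theta\in\mathbb F_2^L$, let $Q_{\zeta,\theta}$ have density
$$
\prod_\omega\Big(1+\frac\zeta R\,{\rm sign}\big(\rho(\omega+\theta)\big)\,\psi(a_\omega,b_\omega)\Big)
$$
with respect to the standard Gaussian law. Since $h$ is odd and $|\psi|\le R$, this is a centrally symmetric probability law under which $g_U$ and $g_V$ are each $N(0,I)$. Its cross-covariance is diagonal in these coordinates and has norm at most $1/R$. Multiplying both blocks by $\chi_{\theta'}$ shifts the coordinates, and so maps $Q_{\zeta,\theta}$ to $Q_{\zeta,\theta+\theta'}$.

For large $N$ we have $2tR\le1$, and the following mixtures are probability laws:
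$$
P_\pm=\frac14\sum_\zeta Q_{\zeta,0}+\frac1{4W}\sum_{\zeta,\theta}\big(|\rho(\theta)|\pm2tR\zeta\rho(\theta)\big)Q_{\zeta,\theta}.
$$

*Condition (a).* Integrate out $b_\omega$ for $\omega\ne0$ and sum over the mixture. This shows that $(g_U,b_0)$ has density $1\pm t\psi(a_0,b_0)\ge1/2$ with respect to the standard Gaussian law. By Mehler's expansion, its density under $\mathcal G_\pm$ is $1\pm ta_0b_0$ plus a remainder of squared $L^2$-norm $t^4/(1-t^2)$. Moreover,
$$
\|a_0b_0-\psi(a_0,b_0)\|_{L^2}\le Ce^{-R/4}\le t .
$$
Hence (A.1) gives $d_H^2\le Ct^4$. The pair $(a_0,g_V)$ is treated in the same way.

*Condition (b).* Let $\widetilde P_\pm$ be the laws after multiplication by $\bar m$. This operation convolves the mixture weights with $\nu$, and $\rho*\nu$ is the point mass at $0$. Consequently,
$$
\widetilde P_+-\widetilde P_-=\frac{tR}W(Q_{1,0}-Q_{-1,0}),\qquad \widetilde P_++\widetilde P_-\ge\frac{\nu(0)}2(Q_{1,0}+Q_{-1,0}).
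$$
By (A.1), $d_H^2(\widetilde P_+,\widetilde P_-)\le4t^2R^2/(\eta W^2)$.

Since $\eta^2W^2\le N$, Lemma 1 applies with $\Delta=CR^2/(\eta^2W^2N)$. The lower bound follows from $N\ge cs/R$ and $R\le C\ln s$. ∎

### A.4. The proofs of Corollary 1 and Theorem 4

We compute $W$ by a Riesz product expansion, a classical device in the study of absolutely convergent Fourier series (Kahane, 1970). With $\alpha=\sqrt{\eta/(1-\eta)}\le1$,
$$
\frac1{\widehat\nu}=\frac L{\alpha(1-\eta)}\int_0^\infty e^{-\alpha L\phi}\cos(L\phi\bar\chi)\,d\phi .
$$
Let $|\omega|$ be the Hamming weight. Taking the real part of $\prod_k(\cos\phi+{\rm i}(-1)^{j_k}\sin\phi)$ gives
$$
\cos(L\phi\bar\chi)=\sum_{|\omega|\text{ even}}(-1)^{|\omega|/2}(\sin\phi)^{|\omega|}(\cos\phi)^{L-|\omega|}\chi_\omega .
$$
Both exponents are even, so the integrand that defines each $\rho(\omega)$ has constant sign. Summing absolute values, we obtain
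$$
W=\frac L{2\alpha(1-\eta)}\int_0^\infty e^{-\alpha L\phi}\big[(\cos\phi+\sin\phi)^L+(\cos\phi-\sin\phi)^L\big]\,d\phi .
$$
Since $L^q$-norms converge to the supremum norm as $q\to\infty$,
$$
W^{1/L}\to\max_{\phi\ge0}e^{-\alpha\phi}(|\cos\phi|+|\sin\phi|)=\max_{0\le\phi\le\pi/4}\sqrt2\,e^{-\alpha\phi}\cos\Big(\frac\pi4-\phi\Big). \tag{A.3}
$$
The maximum is attained at $\phi=\pi/4-\arctan\alpha=\pi/4-\arcsin\sqrt\eta$. As $s=2^{L+o(L)}$, we get $W^2s=s^{\gamma(\eta)+o(1)}$. Theorem 3 now gives Corollary 1.

For Theorem 4, take $\eta=6\delta$, and let $L$ be the largest even integer with $s_N\le s$. Then $s\le5s_N$ for large $s$. Evaluating (A.3) at $\phi=\pi/4$ and using $\alpha\le\sqrt{12\delta}$ gives
$$
\gamma(6\delta)\ge2-\frac{\pi\sqrt{12\delta}}{2\ln2}>2-7.9\sqrt\delta .
$$
The lower bound of Theorem 3 holds for every $p\ge s$, so the left inequality follows.

By Theorems 1 and 2, every $P_M\in\mathcal M(\delta)$ satisfies
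$$
n^*(s,P_M)\le C\delta^{-2}s^{2-\sqrt\delta/(1+\sqrt\delta)}\ln s\ln p .
$$
Since $1/(1+\sqrt\delta)>3/4$, the right inequality follows for large $s$. ∎

### A.5. The proof of Theorem 5

We need a matrix that nearly fixes $u$ but is small on every observed pattern. We obtain it by truncating and subsampling the weighted disjointness operator used by Friedgut (2008) for intersecting families.

**Lemma 2.** *For each $0<\alpha<1/2$ there is a $q\in(0,1/2)$ with the following property. For all large $N$ and $L=\lceil24q^{-2}\ln N\rceil$, there are sets $O_1,\dots,O_L\subseteq\{1,\dots,N\}$ and a symmetric matrix $B$ such that every pair of indices lies in at least $q^2L/2$ of the sets, and*
$$
\|B\|\le2,\qquad\|Bu-u\|\le N^{-\alpha},\qquad\max_k\|B_{O_kO_k}\|\le N^{-\alpha}.
$$

**Proof.** Fix $\alpha<\alpha'<1/2$, and put
$$
\theta=\frac{1-q}q,\qquad\ell=\frac{\ln\theta}{\alpha'},\qquad d=\Big\lfloor\frac{\ln N}\ell\Big\rfloor,\qquad D=\Big(\frac{3eL}d\Big)^d .
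$$
As $N\to\infty$, the ratio $\ln D/\ln N$ tends to $\ln(72e\ell/q^2)/\ell$. This limit tends to $2\alpha'<1$ as $q\to0$. Fix $q$ so small that the limit is below $1$ and $\ell\ge1$. Then $L\ge d\theta^2$, and $2\theta^{-d}\le N^{-\alpha}$ for large $N$.

Place each index in each set independently with probability $q$. By Chernoff's bound, with probability tending to one, every pair lies in at least $q^2L/2$ sets and every index lies in at most $2qL$ sets. Put
$$
v_{jk}=\frac{\mathbb I\{j\in O_k\}-q}{\sqrt{q(1-q)}},\qquad\Phi_{jS}=N^{-1/2}\prod_{k\in S}v_{jk}\quad(S\subseteq\{1,\dots,L\},\ |S|\le d).
$$
The matrix $\Phi$ has independent rows and at most $D$ columns, and $\mathbb E\Phi^\top\Phi=I$. If $j$ lies in at most $2qL$ sets, then $\sum_kv_{jk}^2\le3L$. In that case row $j$ has squared norm at most $N^{-1}\sum_{r\le d}(3L)^r/r!\le D/N$.

We use the following form of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite matrices of order at most $D$ have norms at most $b$, and that the expectation of their sum is at most $I$. Then their sum has norm above $2$ with probability at most $D(e/4)^{1/b}$. Apply this with $b=D/N$ to the outer products of the rows, after replacing exceptional rows by zero. It shows that $\|\Phi\|^2\le2$ with probability tending to one.

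Denote the columns of $\Phi$ by $\Phi_S$, and define
$$
B=\sum_{|S|\le d}(-\theta)^{-|S|}\Phi_S\Phi_S^\top .
$$
Then $\|B\|\le\|\Phi\|^2\le2$. For $i,j\in O_k$ we have $v_{ik}v_{jk}=\theta$. So on $O_k\times O_k$ the terms $S$ and $S\cup\{k\}$ cancel whenever $k\notin S$ and $|S|<d$. Only terms with $|S|=d$ remain, and $\|B_{O_kO_k}\|\le2\theta^{-d}$.

Finally, $\Phi_\emptyset=u$, so
$$
\|Bu-u\|^2\le2\sum_{S\ne\emptyset}\theta^{-2|S|}\langle\Phi_S,u\rangle^2 .
$$
Each squared inner product has mean $1/N$. The sum therefore has mean at most
$$
N^{-1}\sum_{r\le d}\frac{(L/\theta^2)^r}{r!}\le N^{-1}\Big(\frac{eL}{d\theta^2}\Big)^d\le\theta^{-2d}\frac DN .
$$
By Markov's inequality, $\|Bu-u\|\le\theta^{-d}$ with probability tending to one. Thus some realization has all the required properties. ∎

**The proof of Theorem 5.** Choose $0<\alpha<1/2$ with $1+2\alpha>\gamma$. Apply Lemma 2 with the largest $N$ such that $s_N\le s$. Let $\bar m$ be the indicator of a uniformly chosen $O_k$, and let $\vartheta$ be Bernoulli with mean $q_0=q^2/12$. The second moments of $m^0$ are at least $2q_0$. Hence $(\Sigma_M)_{ij}\ge q_0^2$ and $(\mu_M)_j\ge q_0/3$, so the three-block error belongs to $\mathcal M(q_0^2)$.

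Let $E_k$ be the orthogonal projection onto the vectors that are supported on $O_k$ and orthogonal to $u$. Put $C_k=E_kBE_k$, so that $C_ku=0$ and $\|C_k\|\le N^{-\alpha}$. The matrix $(B-C_k)_{O_kO_k}$ has rank at most two and norm at most $2N^{-\alpha}$. Its Frobenius norm is therefore at most $3N^{-\alpha}$.

Let $\zeta_1,\dots,\zeta_L$ be independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$, the usual prior in the van Trees inequality. Define $P_\pm$ as follows. Given $\zeta$, the pair $(g_U,g_V)$ is Gaussian with standard normal marginals and cross-covariance
$$
C(\zeta)\pm tB,\qquad C(\zeta):=\frac{N^\alpha}{4L}\sum_k\zeta_kC_k .
$$
This matrix has norm at most $1/4+2t\le1/3$ for large $N$. The formula for the Gaussian Kullback–Leibler divergence gives
$$
d_H^2\big(N(0,\Gamma),N(0,\Gamma')\big)\le C\|\Gamma-\Gamma'\|_F^2 \tag{A.4}
$$
whenever both spectra lie in $[1/2,3/2]$.

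Since $C(\zeta)u=0$, both pairs in condition (a) of Lemma 1 are Gaussian with cross-covariance $\pm tBu$. By (A.4), their squared distances to the reference laws are at most $Ct^2N^{-2\alpha}$.

For condition (b), fix $k$ and put $\zeta'=\zeta\pm4LtN^{-\alpha}\mathbf e_k$. The observed cross-covariance is
$$
C(\zeta')_{O_kO_k}\pm t(B-C_k)_{O_kO_k}.
$$
By (A.4), dropping the second term moves the law by at most $CtN^{-\alpha}$ in $d_H$. The square root of the density of $\zeta_k$ has a derivative of $L^2$-norm $\pi/2$. Hence replacing $\zeta'$ by $\zeta$ moves the law by at most a further $2\pi LtN^{-\alpha}$. The resulting law does not depend on the sign.

By the triangle inequality and convexity, Lemma 1 applies with $\Delta=CL^2N^{-1-2\alpha}$. Since $N\ge cs/\ln s$ and $L=O(\ln N)$, we obtain $n^*(s,P_M)\ge s^\gamma$ for large $s$. In the untruncated models of Lemma 1, every entry of $x$ is almost surely nonzero. Thus $z$ already determines $m$ there, and the same bound holds when $M$ is observed. ∎
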